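# Minimax rates and the cost of non-interactivity in federated private fair classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained on records held by several institutions may have to be both differentially private and fair. For nonparametric classification with bounded demographic disparity under federated differential privacy, Xue and Yu (2026) proved upper bounds on the excess risk and on the violation of the fairness constraint. We improve their bounds on the violation and on the ordinary excess risk by polynomial factors, and we determine the minimax rate of the sum of these two errors up to constants. The rate is attained by a two-round protocol with pure differential privacy, whose fairness guarantee is parametric and distribution-free. No further interaction improves it. We also construct a one-round protocol and prove that it is optimal among one-round protocols when the features are multivariate and the local sample sizes are bounded. Its rate contains a new dimension-dependent term, so a second round can give a polynomial gain.

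## 1 Introduction

Hospitals, lenders and public agencies often wish to train a common decision rule without pooling their records. The messages they exchange should protect individuals, and the resulting rule should treat demographic groups comparably. We ask how much accuracy these two requirements cost together.

The first requirement is formalised by differential privacy (DP; Dwork et al., 2006). Minimax rates are known for locally private classification (Berrett and Butucea, 2019) and, up to logarithmic factors, for regression and classification under federated DP (Cai et al., 2024; Auddy et al., 2025). One round of communication suffices in those problems. For the quadratic functional, by contrast, Butucea et al. (2023) showed that a second round improves the locally private rate.

For the second requirement, Zeng et al. (2024a) describe the optimal classifier under a disparity constraint. Zeng et al. (2024b) introduce a fairness-aware excess risk and find its minimax rate under a two-sided margin condition. Hou and Zhang (2024) obtain distribution-free fairness together with nearly optimal ordinary excess risk. These results involve no privacy constraint.

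Private fair classifiers for a single data holder appear in Jagielski et al. (2019) and Ghoukasian and Asoodeh (2024). The closest work to ours is Xue and Yu (2026), which treats the federated nonparametric problem. With one server, their disparity guarantee is parametric up to logarithmic factors. With several servers it is nonparametric, and the same slow term enters their bound on the misclassification error. They give no lower bounds. Their procedure also sends an aggregated regression estimate back to the servers, so it leaves open what a single round can achieve.

### 1.1 List of contributions

Consider $S$ servers, each with $N$ records and privacy budget $\epsilon$; the theorems allow these to vary across servers. Let $d$ be the dimension, $\beta$ the smoothness, $\gamma\le1$ the margin exponent and $\tau^*$ the optimal threshold shift. Our rates involve

$$r\asymp (SN)^{-\frac{\beta}{2\beta+d}}+(SN^2\epsilon^2)^{-\frac{\beta}{2\beta+2d}},\qquad \Delta\asymp (SN)^{-\frac12}+(SN^2\epsilon^2)^{-\frac12},\qquad \Delta_1\asymp (SN)^{-\frac12}+(SN^2\epsilon^2)^{-\frac{\beta+1}{2\beta+d+1}}.$$

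| | Rounds | DP | Fairness-aware excess risk | Violation of the constraint | Absolute excess risk |
|---|---|---|---|---|---|
| Xue and Yu, Theorems 1–2, up to logarithms | 2 | approximate | $r^{1+\gamma}$ | $r^\gamma$ | $r^{1+\gamma}+\lvert\tau^*\rvert r^\gamma$ |
| Algorithm 1 | 2 | pure | $r^{1+\gamma}$ | $\Delta$ | $r^{1+\gamma}+\lvert\tau^*\rvert\Delta$ |
| Algorithm 2, $d\ge2$ | 1 | pure | $r^{1+\gamma}$ | $r^{1+\gamma}+\Delta_1$ | $r^{1+\gamma}+\lvert\tau^*\rvert\Delta_1$ |

- Both $\Delta$ and $\Delta_1$ are polynomially smaller than $r^\gamma$. Our bounds hold in expectation, contain no logarithms and need fewer assumptions (Theorems 1 and 2).
- For the sum of the last two columns, $r^{1+\gamma}+\Delta$ is the minimax rate over all interactive protocols (Theorem 3).
- For $d\ge2$ and bounded $N$, the one-round minimax rate is $r^{1+\gamma}+\Delta_1$. When $\gamma=1$, one round is polynomially worse than two exactly when $\beta>\sqrt d$ (Corollary 4).

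**Notation.** We write $\|\cdot\|_q$ for vector and Lebesgue norms, $\|U\|_{(q)}=(\mathbb E|U|^q)^{1/q}$, and $\mathrm{Leb}$ for Lebesgue measure. Let $m$ be the largest integer smaller than $\beta$, and let $b=\beta\wedge1$. The class $\mathcal H^\beta(L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $m$ are bounded by $L$, with those of order $m$ being $(\beta-m)$-Hölder with constant $L$. The symbol $[x:y]$ denotes $x/y$ clipped to $[0,1]$ if $y>0$, and $0$ otherwise. Constants $c,C>0$ depend only on $d$, the disparity level $\alpha$ and the parameters in Section 4.1. All spaces are standard Borel.

## 2 Problem formulation

### 2.1 Setup and federated differential privacy

Server $s\in\{1,\dots,S\}$ holds a dataset $\mathcal D_s$ of $N_s\ge3$ records $W=(X,A,Y)\in[0,1]^d\times\{0,1\}^2$. Here $A$ is the sensitive feature and $Y$ the label. All records are independent with law $P$.

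A *protocol* starts with public randomness and runs for finitely many steps. At each step one server posts a message whose law depends on its own data and on the history. The complete history $Z$ is the transcript. The protocol is *non-interactive* if each server posts once, using only its data and the public randomness.

**Definition 1 (Federated differential privacy, FDP).** A protocol is $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP if
$$\mathbb P(Z\in B\mid\mathcal D)\le e^{\epsilon_s}\mathbb P(Z\in B\mid\mathcal D')+\delta_s$$
for every $s$, every event $B$, and all data $\mathcal D,\mathcal D'$ that differ in one record of server $s$.

Put $\mathcal N(t)=\sum_s (N_s\wedge N_s^2\epsilon_s^2t)$ and assume $\mathcal N(1)\ge1$. Define $h,u\in(0,1]$ and the three rates by
$$h^{2\beta+d}\mathcal N(h^d)=1,\qquad u^{2\beta+2}\mathcal N(u^{d-1})=1,\qquad r=h^\beta,\quad \Delta=\mathcal N(1)^{-1/2},\quad \Delta_1=u^{\beta+1}.$$
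For identical servers these reduce to the expressions in Section 1.1. Since $t\mathcal N(1)\le\mathcal N(t)\le\mathcal N(1)$ for $t\le1$,
$$rh^d\le\Delta\le rh^{d/2}.\tag{1}$$
Considering $u\le h$ and $u>h$ separately also gives $\Delta\le\Delta_1\le rh$ for $d\ge2$.

### 2.2 Fairness-aware classification

Let $\pi_a=\mathbb P(A=a)$, let $p_a$ be the density of $X$ given $A=a$, and let $\eta_a(x)=\mathbb P(Y=1\mid X=x,A=a)$. A randomised classifier $f$ predicts $1$ with probability $f(x,a)=f_a(x)$. Its misclassification error is $R(f)$, and its demographic disparity is
$$\mathrm{DD}(f)=\mathbb E\{f_1(X)\mid A=1\}-\mathbb E\{f_0(X)\mid A=0\}.$$
We fix $\alpha\in(0,1)$ and aim to minimise $R(f)$ subject to $|\mathrm{DD}(f)|\le\alpha$.

Let $\mathsf P$ be the measure with density $p_a(x)$ at $(x,a)$, which has total mass two. With $\varsigma=2a-1$ and $z(x,a)=\pi_a\{2\eta_a(x)-1\}$,
$$R(f)=\mathbb P(Y=1)-\int zf\,d\mathsf P,\qquad \mathrm{DD}(f)=\int\varsigma f\,d\mathsf P.$$
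The function $D(\tau)=\mathrm{DD}(\mathbb 1\{z\ge\tau\varsigma\})$ is non-increasing. Suppose that $\tau^*\in[-1,1]$ satisfies
$$|D(\tau^*)|\le\alpha,\qquad \tau^*D(\tau^*)=\alpha|\tau^*|.\tag{2}$$
Such a number exists whenever $D$ is continuous. Put $g=z-\tau^*\varsigma$ and $f^*=\mathbb 1\{g\ge0\}$. The fairness-aware excess risk of Zeng et al. (2024b) is
$$d_{\rm fair}(f)=\int g(f^*-f)\,d\mathsf P=\int|g|\,|f-f^*|\,d\mathsf P.$$
It satisfies
$$R(f)-R(f^*)=d_{\rm fair}(f)+\tau^*\{\mathrm{DD}(f^*)-\mathrm{DD}(f)\}\ \ge\ d_{\rm fair}(f)-|\tau^*|\,(|\mathrm{DD}(f)|-\alpha)_+,\tag{3}$$
so $f^*$ is an optimal fair classifier. We measure accuracy and fairness together by
$$\mathcal L(f)=|R(f)-R(f^*)|+(|\mathrm{DD}(f)|-\alpha)_+ .$$
By (3), $\mathcal L\ge d_{\rm fair}$.

## 3 Federated private fair classifiers by bracketing

Xue and Yu (2026) estimate the entire disparity curve in their second round. We instead use the first round to find two nearly optimal classifiers that bracket the required disparity. The second round measures only these two disparities, and the output is a mixture of the two classifiers. Mixing threshold rules to meet a fairness constraint goes back at least to Hardt et al. (2016).

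**Private averages.** Each server forms three disjoint folds of size $n_s=\lfloor N_s/3\rfloor$. For a vector-valued map $F$ with $B=\sup_W\|F(W)\|_1$ and for $t>0$, define
$$\mathrm{Rel}_i(F,t)=\sum_s\nu_s\Big\{\frac1{n_s}\sum_{W\in\text{fold }i\text{ of }\mathcal D_s}F(W)+\frac{2B}{n_s\epsilon_s}\zeta_s\Big\},\qquad \nu_s=\frac{N_s\wedge N_s^2\epsilon_s^2t}{\mathcal N(t)}.$$
Here $\zeta_s$ has fresh independent standard Laplace coordinates, and server $s$ posts the term in braces. Weights of this form are used by Cai et al. (2024) and Xue and Yu (2026).

**Piecewise polynomials.** Let $\Pi_j$ be the $L_2$ projection onto functions that are polynomials of degree at most $m$ on each dyadic cube of side $2^{-j}$, and let $\Pi_{-1}=0$. Let $(\phi_{jk})_k$ be an orthonormal basis of its range, obtained by rescaling one fixed basis to each cube. Write $j(v)=\lceil\log_2(1/v)\rceil$ and $\mu_a=\pi_ap_a$. A release of
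$$F_j(W)=\big(\mathbb 1\{A=a\}\phi_{jk}(X),\ Y\mathbb 1\{A=a\}\phi_{jk}(X)\big)_{a,k}$$
estimates the coefficients of $\mu_a$ and $\mu_a\eta_a$, and so gives series estimates of these functions.

**Estimated disparity.** Given estimates $M_a(\varphi)$ of $\int\varphi\mu_a$, we estimate $\mathrm{DD}(f)$ by
$$[M_1(f_1):M_1(1)]-[M_0(f_0):M_0(1)].\tag{4}$$

**Bracket width.** Let $\theta_1=d/(2\beta+d)$. This exceeds $(1-b)/(1+b)$, because $(1-\beta)(1+2\beta)<1+\beta$. Let $\theta$ be the midpoint of these two numbers, and put $\xi=r^{1+\theta}/2$. Then
$$0<\theta<\theta_1<1,\qquad (1+\theta)b\ge1-\theta.\tag{5}$$

**Algorithm 1 (two rounds).**

- **S1. Score.** From $\mathrm{Rel}_1(F_{j(h)},h^d)$ form series estimates $\hat\mu_a$ of $\mu_a$ and $\hat\mu_a'$ of $\mu_a\eta_a$. Set
$$\hat z(x,a)=\Big[\int\hat\mu_a:1\Big]\big(2[\hat\mu'_a(x):\hat\mu_a(x)]-1\big).$$
On the grid of multiples of $1/\lceil1/r\rceil$ in $[-2,2]$, set $\hat f_\tau=\mathbb 1\{\hat z\ge\tau\varsigma\}$. Extend $\tau\mapsto\hat f_\tau$ to $[-2,2]$ by linear interpolation.

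- **S2. Bracket.** From $\mathrm{Rel}_2(F_{j(h^{1+\theta_1})},h^d)$ form series estimates $\check\mu_a$ of $\mu_a$. At interior grid points, let $\check D(\tau)$ be (4) for $\hat f_\tau$, with $M_a(\varphi)=\int\varphi\check\mu_a$. Use the exact values $\check D(\pm2)=\mp1$ at the ends, and interpolate linearly. For each sign, put $\check D^\pm=\check D\mp2\xi$ and define $\tau^\pm$ as follows.
  - If $|\check D^\pm(0)|\le\alpha$, it is $0$.
  - If $\check D^\pm(0)>\alpha$, it is the smallest positive solution of $\check D^\pm(\tau)=\alpha$.
  - If $\check D^\pm(0)<-\alpha$, it is the largest negative solution of $\check D^\pm(\tau)=-\alpha$.

  These solutions exist by continuity, since $2\xi\le1$. Set $f^\pm=\hat f_{\tau^\pm}$.

- **S3. Measurement.** Send $f^\pm$ to the servers. Compute $\mathrm{Rel}_3(F,1)$, where $F$ lists $\mathbb 1\{A=a\}\varphi(X)$ for $a\in\{0,1\}$ and $\varphi\in\{1,f_a^+,f_a^-\}$. Insert the results in (4) to obtain estimates $\widetilde D^\pm$ of $\mathrm{DD}(f^\pm)$.

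- **S4. Mixture.** Choose $\lambda\in[0,1]$ so that $\bar D=\lambda\widetilde D^++(1-\lambda)\widetilde D^-$ is as close as possible to $\alpha\,\mathrm{sgn}(\tau^+)$. Set $\bar f=\lambda f^++(1-\lambda)f^-$.

- **Output** $\bar f$ if $|\bar D|\le\alpha$, and the zero classifier otherwise.

### 3.1 Special case: no interaction

Only S3 needs a second round. It can be replaced by a multiresolution release, which is accurate for every classifier whose decision boundary meets few cubes. Define
$$(v,\Theta)=\begin{cases}(h^{1+\beta\gamma/d},\ r^\gamma),&\beta\gamma\le1,\\ (u\vee r^\gamma,\ u\vee r^\gamma),&\beta\gamma>1,\end{cases}\qquad J=j(v).$$

**Algorithm 2 (one round).** Run S1 and S2. In the same round compute $\mathrm{Rel}_3(F,v^d/\Theta)$ for
$$F(W)=\big(2^{-(J-j)/4}\,2^{-jd/2}\,\mathbb 1\{A=a\}\phi_{jk}(X)\big)_{a,\ 0\le j\le J,\ k}.$$
Undo the scaling to obtain a series estimate $\tilde\mu_{a,j}$ of $\mu_a$ at each level $j$. Compute $\widetilde D^\pm$ from (4) with
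$$M_a(\varphi)=\sum_{j=0}^J\big\langle(\Pi_j-\Pi_{j-1})\varphi,\ \tilde\mu_{a,j}\big\rangle .$$
Run S4 and output $\bar f$.

## 4 Theoretical properties

### 4.1 Assumptions

**Assumption 1 (Smoothness and design).** For $a\in\{0,1\}$, $\pi_a\ge C_\pi>0$, $p_a\ge C_p>0$ and $p_a,\eta_a\in\mathcal H^\beta(L)$.

**Assumption 2 (Margin).** There is $\tau^*\in[-1,1]$ satisfying (2), and $\mathsf P(|g|\le t)\le C_mt^\gamma$ for all $t>0$, where $0<\gamma\le1$.

Let $\mathcal P$ be the class of laws satisfying both. Lemma 8 shows that $\tau^*$ is then unique.

Xue and Yu (2026) further require a margin condition at all thresholds near $\tau^*$, a matching lower bound on the steepness of $D$, a separation between $D(0)$ and $\pm\alpha$, and a lower bound on every $N_s\epsilon_s$. We use none of these.

The restriction $\gamma\le1$ removes only a degenerate part of their model. If their uniform margin condition holds with $\gamma>1$, cover a neighbourhood of the threshold by $O(1/t)$ intervals of length $t$ and let $t\to0$. The neighbourhood then has no mass. Hence $|g|$ is bounded away from zero and $f^*$ does not depend on $x$. Remark 3 covers this case.

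### 4.2 Privacy and fairness control

**Theorem 1.** Algorithms 1 and 2 are $(\boldsymbol\epsilon,\mathbf 0)$-FDP, and Algorithm 2 is non-interactive. For every law with $\pi_0\wedge\pi_1\ge C_\pi$ and every $\zeta\in(0,1)$, the output $\tilde f$ of Algorithm 1 satisfies
$$\mathbb E(|\mathrm{DD}(\tilde f)|-\alpha)_+\le C\Delta,\qquad \mathbb P\{|\mathrm{DD}(\tilde f)|>\alpha+C\Delta\log(e/\zeta)\}\le\zeta,$$
where $C$ depends only on $C_\pi$.

**Remark 1.** Put $\varkappa=C\Delta\log(e/\zeta)$. The classifier $(1-\varkappa/\alpha)_+\tilde f$ meets the constraint exactly with probability at least $1-\zeta$. Its risk exceeds that of $\tilde f$ by at most $\varkappa/\alpha$.

### 4.3 Excess risk control

**Theorem 2.** The following hold uniformly over $\mathcal P$.

1. The output $\tilde f$ of Algorithm 1 satisfies
$$\mathbb E\,d_{\rm fair}(\tilde f)\le Cr^{1+\gamma},\qquad \mathbb E|R(\tilde f)-R(f^*)|\le C(r^{1+\gamma}+|\tau^*|\Delta).$$
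2. The output $\bar f$ of Algorithm 2 satisfies $\mathbb E\,d_{\rm fair}(\bar f)\le Cr^{1+\gamma}$. If $d\ge2$, then also
$$\mathbb E|R(\bar f)-R(f^*)|\le C(r^{1+\gamma}+|\tau^*|\Delta_1),\qquad \mathbb E(|\mathrm{DD}(\bar f)|-\alpha)_+\le C(r^{1+\gamma}+\Delta_1).$$

The bound of Xue and Yu (2026) on $d_{\rm fair}$ contains a further term $\Delta^{(1+\gamma)/\gamma}$, which they interpret as the cost of fairness. By (1), it never exceeds $r^{1+\gamma}$ when $\gamma\le1$. The next theorem shows that fairness does have an unavoidable cost, which appears in $\mathcal L$.

### 4.4 Minimax lower bounds

Write $\bar N=\max_sN_s$ and $\mathcal E=\sum_sN_s^2\epsilon_s^2$.

**Theorem 3.** Suppose that every $\epsilon_s\le1$, that $\sum_sN_s^2\delta_s\le1$, that $C_\pi,C_p\le1/2$, and that $L$ and $C_m$ exceed a constant depending on $(d,\beta,\gamma,\alpha)$. Let $\hat f$ be any classifier computed from an $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP transcript.

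1. If $\beta\gamma\le d$, then $\sup_{\mathcal P}\mathbb E\,d_{\rm fair}(\hat f)\ge cr^{1+\gamma}$.
2. For all $\beta>0$ and $0<\gamma\le1$, $\sup_{\mathcal P}\mathbb E\,\mathcal L(\hat f)\ge c(r^{1+\gamma}+\Delta)$.
3. If $d\ge2$ and the protocol is non-interactive, then
$$\sup_{\mathcal P}\mathbb E\,\mathcal L(\hat f)\ge c\big(\bar N^{(d-1)/2}\mathcal E\big)^{-\frac{\beta+1}{2\beta+d+1}}.$$

**Corollary 4.** Under the conditions of Theorem 3, the minimax value of $\mathbb E\mathcal L$ over all FDP protocols is of order $r^{1+\gamma}+\Delta$. If $d\ge2$ and $\bar N$ is bounded, the minimax values are of order
$$\mathcal E^{-\frac{\beta(1+\gamma)}{2\beta+2d}}+\mathcal E^{-\frac12}\quad\text{with interaction},\qquad \mathcal E^{-\frac{\beta(1+\gamma)}{2\beta+2d}}+\mathcal E^{-\frac{\beta+1}{2\beta+d+1}}\quad\text{without interaction}.$$

This follows from Theorems 1–3, since $\mathcal Et/\bar N\le\mathcal N(t)\le\mathcal Et$ for $t\le1$.

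For $\gamma=1$, the two rates differ exactly when $\beta^2>d$. For example, when $d=\beta=2$ they are $\mathcal E^{-1/2}$ and $\mathcal E^{-3/7}$, while the bounds of Xue and Yu (2026) give $\mathcal E^{-1/4}$. The gap arises because the disparity depends on the feature density along the decision boundary. In a single round, the servers must report before they know where that boundary lies.

**Remark 2.** Corollary 4 also holds under local DP, where $N_s=1$, $S\ge3$ and the budget is common. The lower bounds do not use $N_s\ge3$. For the upper bounds, take three equal groups of servers as the folds; Lemma 14 is unchanged.

## 5 Conclusion

Two rounds and pure DP attain the minimax rate for federated fair classification, and one round can be polynomially worse. Several cases remain open. Our one-round bounds on $\mathcal L$ need not match when the local sample sizes grow, and they do not treat $d=1$. The rate for $d_{\rm fair}$ alone is shown to be optimal only for $\beta\gamma\le d$. Finally, $\alpha$ is fixed throughout, both algorithms use $\beta$, and Algorithm 2 also uses $\gamma$.

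# Appendices

Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds. Appendix D contains two auxiliary lemmas.

We use three standard consequences of scaling and Taylor's theorem:
$$\sum_k|\phi_{jk}(x)|\le C2^{jd/2},\qquad\|\Pi_j\varphi\|_\infty\le C\|\varphi\|_\infty,\qquad \|\varphi-\Pi_j\varphi\|_\infty\le C2^{-j\beta}\ \text{ for }\varphi\in\mathcal H^\beta(C).$$
The last applies to $\mu_a$ and $\mu_a\eta_a$. For $0\le x\le y$ with $y>0$, we also have
$$\big|[\hat x:\hat y]-x/y\big|\le 2(|\hat x-x|+|\hat y-y|)/y.\tag{6}$$
This is direct when $\hat y\ge y/2$. Otherwise the right-hand side is at least one.

## A Theoretical guarantee for Algorithm 1

For either algorithm, write $\Gamma=\max_\pm|\widetilde D^\pm-\mathrm{DD}(f^\pm)|$. By linearity, $|\mathrm{DD}(\bar f)-\bar D|\le\Gamma$.

### A.1 Privacy and disparity control

*Proof of Theorem 1.* A record enters at most one release. Given the earlier messages, changing it moves its server's average by at most $2B/n_s$ in $\ell_1$ norm. The conditional density of that message therefore changes by a factor of at most $e^{\epsilon_s}$, and the other conditional densities do not change. This proves privacy. In Algorithm 2, all three maps $F$ are fixed in advance, so it is non-interactive.

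The output rule of Algorithm 1 gives $|\mathrm{DD}(\tilde f)|\le\alpha+\Gamma$. Condition on $f^\pm$, apply Lemma 14 to each coordinate with $t=1$ and $B\le3$, and use (6). This gives
$$\|\Gamma\|_{(q)}\le Cq\Delta\qquad(q\ge2).\tag{7}$$
Take $q=2$ for the expectation bound. For the tail bound, use Markov's inequality with $q=2\vee\log(1/\zeta)$. ∎

### A.2 Excess risk control

Put $\mathsf e=|\hat z-z|+r$ and $V=\int\mathsf e\,\mathbb 1\{|g|\le2\mathsf e\}\,d\mathsf P$. The grid has mesh at most $r$, so
$$\hat f_\tau=1\ \text{ where } z-\tau\varsigma>\mathsf e,\qquad \hat f_\tau=0\ \text{ where } z-\tau\varsigma<-\mathsf e.\tag{8}$$
Let $q_0=\lceil3/\theta\rceil$ and define the event
$$\mathcal G=\Big\{\sup_\tau|\check D(\tau)-\mathrm{DD}(\hat f_\tau)|\le\xi,\ \ \int\mathsf e^{q_0}d\mathsf P\le r^{q_0-1}\Big\}.$$
The numbers $y^\pm=\check D^\pm(\tau^\pm)$ lie in $[-\alpha,\alpha]$, and $y^\pm=\alpha\,\mathrm{sgn}(\tau^\pm)$ when $\tau^\pm\ne0$. On $\mathcal G$,
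$$\xi\le\mathrm{DD}(f^+)-y^+\le3\xi,\qquad \xi\le y^--\mathrm{DD}(f^-)\le3\xi.\tag{9}$$

**Proposition 5.** For either algorithm, $\mathbb E\,d_{\rm fair}(f)\le Cr^{1+\gamma}$ for $f\in\{f^+,f^-,\bar f\}$, and
$$\mathbb E|R(\bar f)-R(f^*)|\le Cr^{1+\gamma}+2|\tau^*|\mathbb E\Gamma,\qquad \mathbb E(|\mathrm{DD}(\bar f)|-\alpha)_+\le Cr^2+2\mathbb E\Gamma.$$
Moreover, $|\bar D|\le\alpha$ on $\mathcal G\cap\{\Gamma\le\xi\}$.

*Proof.* All losses are bounded, and Lemma 6 gives $\mathbb P(\mathcal G^c)\le Cr^2$ and $\mathbb EV\le Cr^{1+\gamma}$. Since $r^2\le r^{1+\gamma}$, it suffices to bound the losses on $\mathcal G$ in terms of $V$, $r^2$ and $\Gamma$.

**Step 1: the fairness-aware risk.** Let $(f,\tau)$ be $(f^+,\tau^+)$ or $(f^-,\tau^-)$. By (8), and splitting according to whether $|g|\le2\mathsf e$,
$$\int(z-\tau\varsigma)(f^*-f)\,d\mathsf P\le\int\mathsf e\,|f^*-f|\,d\mathsf P\le V+\tfrac12d_{\rm fair}(f).\tag{10}$$
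The left-hand side equals $d_{\rm fair}(f)-(\tau-\tau^*)\{\mathrm{DD}(f^*)-\mathrm{DD}(f)\}$. Lemma 7 therefore gives $d_{\rm fair}(f)\le2V+Cr^2$. The same bound holds for $\bar f$, because $d_{\rm fair}$ is affine.

**Step 2: the disparity.** Let $\alpha'=\alpha+(\Gamma-\xi)_+$. By (9), $\widetilde D^+\ge-\alpha'$ and $\widetilde D^-\le\alpha'$, so the segment with endpoints $\widetilde D^\pm$ meets $[-\alpha',\alpha']$. The number $\bar D$ is the projection of a point of $[-\alpha,\alpha]$ onto this segment. Hence $|\bar D|\le\alpha'$ and $|\mathrm{DD}(\bar f)|\le\alpha+2\Gamma$.

**Step 3: the ordinary risk.** Step 2 and (3) give $R(\bar f)-R(f^*)\ge-2|\tau^*|\Gamma$. For the upper bound, let $t_0=\max_\pm|\tau^\pm-\tau^*|$. By Lemma 7, $t_0\le Cr^{1-\theta}$.

Suppose first that $|\tau^*|>t_0$. Both $\tau^\pm$ then have the sign of $\tau^*$, so $y^+$, $y^-$ and the target in S4 all equal $\mathrm{DD}(f^*)$. By (9), this value lies between $\mathrm{DD}(f^-)$ and $\mathrm{DD}(f^+)$. Hence $|\bar D-\mathrm{DD}(f^*)|\le\Gamma$, and (3) gives
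$$R(\bar f)-R(f^*)\le2V+Cr^2+2|\tau^*|\Gamma.$$

Suppose next that $|\tau^*|\le t_0$, so that $|\tau^\pm|\le2t_0$. Since $\tau^\pm y^\pm=\alpha|\tau^\pm|$, (9) gives
$$\tau^\pm\{\mathrm{DD}(f^*)-\mathrm{DD}(f^\pm)\}\le3\xi|\tau^\pm|\le Cr^2.$$
Adding this to (10) and using Step 1 yields $R(f^\pm)-R(f^*)\le2V+Cr^2$. The mixture $\bar f$ obeys the same bound. ∎

*Proof of Theorem 2(1).* By (1), $\Delta\le r^{1+\theta_1}$. Since $\theta<\theta_1$, (7) gives $\mathbb P(\Gamma>\xi)\le C_kr^k$ for every $k$. Thus $\tilde f=\bar f$ outside an event of probability $O(r^k)$. Now apply Proposition 5 and (7). ∎

#### A.2.1 Upper bounds on the errors in S1 and S2

**Lemma 6.** We have $\mathbb P(\mathcal G^c)\le C_kr^k$ for every $k$, and $\mathbb EV\le Cr^{1+\gamma}$.

*Proof.* Recall that $1/\mathcal N(h^d)=r^2h^d$.

To evaluate an estimate from S1 at $x$, apply Lemma 14 with $\mathbf c=(\phi_{jk}(x))_k$. The quantities $\mathbb EG^2$, $\|G\|_\infty$ and $tB^2\|\mathbf c\|_2^2$ are all $O(h^{-d})$, and the bias is $O(r)$. Minkowski's inequality handles $\int\hat\mu_a$, and (6) then gives
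$$\sup_{x,a}\|\mathsf e(x,a)\|_{(q)}\le Cqr.\tag{11}$$
Consequently $\|\int\mathsf e^{q_0}d\mathsf P\|_{(k)}\le C_kr^{q_0}$. The second condition in $\mathcal G$ thus fails with probability $O(r^k)$.

Next condition on S1. For $\varphi$ with values in $[0,1]$, apply Lemma 14 to $\int\varphi\check\mu_a$. Here $\|\mathbf c\|_2\le1$, the function $G=\mathbb 1\{A=a\}\Pi_j\varphi(X)$ is bounded, and $tB^2\le Ch^{-d\theta_1}$. The stochastic error has $q$-th moment norm at most
$$Cq\,rh^{d(1-\theta_1)/2}=Cq\,r^{1+\theta_1}.$$
The bias is also $O(r^{1+\theta_1})$. The supremum in $\mathcal G$ is attained at one of $O(1/r)$ grid points. By (6), Markov's inequality and a union bound, it exceeds $\xi$ with probability at most $C_qr^{q(\theta_1-\theta)-1}$. Take $q$ large.

Finally, we combine pointwise control with the margin condition, as in Audibert and Tsybakov (2007). By (11),
$$\mathbb E\big[\mathsf e\,\mathbb 1\{|g|\le2\mathsf e\}\big]\le\min\{\mathbb E\mathsf e,\ 4\mathbb E\mathsf e^3/g^2\}\le Cr\min\{1,r^2/g^2\}.$$
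Summing over dyadic ranges of $|g|/r$ gives $\mathbb EV\le Cr\sum_{i\ge0}4^{-i}(2^ir)^\gamma\le Cr^{1+\gamma}$. ∎

**Remark 3.** Suppose that $|g|\ge c$ everywhere. Then $f^*$ is constant on each group, so $\mathrm{DD}(f^*)=0$ and $\tau^*=0$. By (8), $\hat f_0=f^*$ outside $\{\mathsf e\ge c\}$. On $\mathcal G$ this set has measure $O(r)$, so $\tau^\pm=0$ when $r$ is small. By (11), both algorithms then have expected excess risk $O(r^k)$ for every $k$.

#### A.2.2 Upper bound on $|\tau^\pm-\tau^*|$

**Lemma 7.** On $\mathcal G$, we have $|\tau^\pm-\tau^*|\le Cr^{1-\theta}$ and $(\tau^\pm-\tau^*)\{\mathrm{DD}(f^*)-\mathrm{DD}(f^\pm)\}\le Cr^2$.

*Proof.* Let $(f,\tau)$ be either pair, and suppose that $t=\tau-\tau^*>0$. The opposite case is symmetric.

Take $y=\alpha$ if $\tau>0$. Otherwise $\tau^*<0$, and we take $y=-\alpha$. In both cases (2) and (9) give
$$\mathrm{DD}(f^*)=D(\tau^*)\le y,\qquad \mathrm{DD}(f)\ge y-3\xi.$$
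The product in the statement is therefore at most $3\xi t$, and it remains to bound $t$.

We may assume that $t>2r^{1-\theta}$. Then Markov's inequality gives $\mathsf P(\mathsf e\ge t/2)\le r^{q_0\theta-1}\le2\xi$. Put $\tau'=\tau^*+t/2$. Where $\mathsf e<t/2$, (8) implies $\varsigma f\le\varsigma\mathbb 1\{z\ge\tau'\varsigma\}$. Hence $\mathrm{DD}(f)\le D(\tau')+2\xi$, and so
$$y-5\xi\le D(\tau')\le D(\tau^*)\le y.$$
Lemma 8 and (5) give $t\le C\xi^b\le Cr^{1-\theta}$. ∎

**Lemma 8.** Suppose that $-2\le\tau_1<\tau_2\le2$, that $|y|=\alpha$, and that $|D(\tau_i)-y|\le\omega$ for $i=1,2$. Then $\tau_2-\tau_1\le C\omega^b$.

*Proof.* Let $\alpha_0=\alpha\wedge(1-\alpha)$. We may assume that $\omega\le\alpha_0/16$. The number $D(\tau_1)$ is a difference of two acceptance probabilities and is at distance at least $\alpha_0/2$ from the integers. Hence some group $a$ has acceptance probability in $[\alpha_0/4,1-\alpha_0/4]$ at $\tau_1$.

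As $\tau$ increases, both acceptance probabilities move so as to decrease $D$. Each therefore changes by at most $2\omega$ between $\tau_1$ and $\tau_2$. Let $z_1<z_2$ be the two numbers $(2a-1)\tau_i$, and write $z=z(\cdot,a)$. Since $p_a$ is bounded above and below,
$$\mathrm{Leb}(z<z_1)\ge c,\qquad\mathrm{Leb}(z\ge z_2)\ge c,\qquad \mathrm{Leb}(z_1\le z<z_2)\le C\omega.$$

Take $U,U'$ uniform on the cube and $T$ uniform on $[0,1]$, all independent. The point $U_T=(1-T)U+TU'$ has density at most $2^d$. With probability at least $c^2$, we have $z(U)<z_1$ and $z(U')\ge z_2$. In that case, since $z$ is $b$-Hölder, the set of $T$ with $z(U_T)\in[z_1,z_2)$ has length at least $c(z_2-z_1)^{1/b}$. Thus $(\tau_2-\tau_1)^{1/b}\le C\omega$. ∎

## B Theoretical guarantee for Algorithm 2

Let $E_j$ be the operator that averages over dyadic cubes of side $2^{-j}$, and put $\mathrm{osc}_j(\varphi)=\|\varphi-E_j\varphi\|_1$.

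### B.1 Disparity and excess risk control

*Proof of Theorem 2(2).* By Proposition 5, it suffices to show that $\mathbb E\Gamma\le C(r^{1+\gamma}+\Delta_1)$ when $d\ge2$.

**Step 1: oscillation of the bracket.** Assumption 2 gives
$$\int|f^\pm-f^*|\,d\mathsf P\le C_mr^\gamma+d_{\rm fair}(f^\pm)/r.$$
Hence $\mathbb E\|f_a^\pm-f_a^*\|_1\le Cr^\gamma\le C\Theta$. We also have
$$2^{-J}\sum_{i=0}^J2^{i(1-\beta\gamma)}\le C\Theta.$$
Indeed, the left-hand side is $O(v)$ if $\beta\gamma>1$, and it is $O(v^{\beta\gamma}\log(e/v))=O(r^\gamma)$ otherwise.

Now $\mathrm{osc}_j(f_a^\pm)\le\mathrm{osc}_j(f_a^*)+2\|f_a^\pm-f_a^*\|_1$. Lemma 9 therefore gives, for $\varphi\in\{1,f_a^+,f_a^-\}$ and $0\le j\le J$,
$$\mathbb E\,\mathrm{osc}_j(\varphi)\le C2^{J-j}\Theta.\tag{12}$$

**Step 2: error of $M_a(\varphi)$.** The third release is independent of $\varphi$ and has $B\le C$. In Lemma 14, the function $G$ telescopes to $\mathbb 1\{A=a\}\Pi_J\varphi(X)$, which is bounded. The coefficient vector satisfies
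$$\|\mathbf c\|_2^2=\sum_{j=0}^J2^{(J-j)/2}\,2^{jd}\,\|(\Pi_j-\Pi_{j-1})\varphi\|_2^2.$$
For $j\ge1$, the last factor is at most $\|\varphi-E_{j-1}\varphi\|_2^2\le\mathrm{osc}_{j-1}(\varphi)$. For $j=0$, it is at most $1\le C2^J\Theta$. Write $t=v^d/\Theta$. Since $d\ge2$, (12) gives
$$\mathbb E\|\mathbf c\|_2^2\le C\Theta\sum_{j\le J}2^{3(J-j)/2}2^{jd}\le C/t.$$
The conditional bias has absolute value
$$|\langle\varphi,\mu_a-\Pi_J\mu_a\rangle|=|\langle\varphi-E_J\varphi,\mu_a-\Pi_J\mu_a\rangle|\le Cv^\beta\,\mathrm{osc}_J(\varphi).$$
Either $t=h^d$ or $t\ge u^{d-1}$, so $\mathcal N(t)\ge1$. Lemma 14, Jensen's inequality and (6) now give
$$\mathbb E\Gamma\le C\{v^\beta\Theta+\mathcal N(t)^{-1/2}\}.$$

**Step 3: the two cases.** If $\beta\gamma\le1$, the term in braces is at most $r^{1+\gamma}+rh^{d/2}\le2r^{1+\gamma}$. If $\beta\gamma>1$, then $\mathcal N(t)^{-1/2}\le\Delta_1$ and $v^{\beta+1}\le\Delta_1+r^{\gamma(\beta+1)}\le\Delta_1+r^{1+\gamma}$. ∎

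### B.2 Upper bound on the size of the decision boundary

**Lemma 9.** For all $j\ge0$, $\mathrm{osc}_j(f_a^*)\le C2^{-j}\sum_{i=0}^j2^{i(1-\beta\gamma)}$.

*Proof.* Write $E_j=E_j^1\cdots E_j^d$, where $E_j^l$ averages in coordinate $l$. These operators are contractions in $L_1$, so it suffices to bound each $\|f_a^*-E_j^lf_a^*\|_1$.

On a line parallel to axis $l$, call a dyadic interval *crowded* if it contains at least $m+1$ zeros of $g(\cdot,a)$. By Rolle's theorem, every derivative along the line of order at most $m$ then vanishes somewhere in the interval. Hence $|g|\le C2^{-i\beta}$ on a crowded interval of length $2^{-i}$. Let $K_i$ be the number of such intervals. By Assumptions 1 and 2, the integral of $K_i$ over all lines is at most $C2^{i(1-\beta\gamma)}$.

The function $f_a^*$ is constant on every interval without zeros. An interval of length $2^{-j}$ that contains a zero is either crowded or contained in a maximal uncrowded dyadic interval. A maximal uncrowded interval has at most $m$ zeros, and it is either $[0,1]$ or a child of a crowded interval. So at most $K_j+m(1+2\sum_{i<j}K_i)$ intervals of length $2^{-j}$ contain a zero. Multiply by $2^{-j}$ and integrate over lines. ∎

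## C Proof of Theorem 3

Throughout this appendix $\pi_0=\pi_1=1/2$, so $z=\eta_a-1/2$. The constant $\kappa>0$ is sufficiently small in terms of $(d,\beta,\gamma,\alpha)$.

### C.1 Information in a private transcript

Consider laws $P_t$, $|t|\le1$, whose joint densities $\mathsf p_t=\mathsf p_0+t\dot{\mathsf p}$ are bounded below by a constant. Put
$$\sigma_t=\dot{\mathsf p}/\mathsf p_t,\qquad T_s=\sum_{W\in\mathcal D_s}\sigma_t(W),\qquad I_s(t)=\mathbb E_t\big[\mathbb E_t(T_s\mid Z)^2\big].$$
Let $\mathrm{TV}$ be the total variation distance between the laws of $Z$ under $P_1$ and $P_{-1}$. The next lemma follows the Fisher information method of Barnes et al. (2020). Liu et al. (2026) use the same conditional independence for interactive local protocols.

**Lemma 10.** We have $\mathrm{TV}\le\int_{-1}^1\{\sum_sI_s(t)\}^{1/2}dt$. If $|\dot{\mathsf p}|\le H$ and $\dot{\mathsf p}$ vanishes for $x$ outside a set of volume at most $v_0$, then
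$$\mathrm{TV}^2\le CH^2\{v_0\mathcal N(v_0)+1\}.$$

*Proof.* Each message updates the conditional law of its sender's data only. By induction, the datasets are independent given $Z$. Hence, for $s\ne s'$,
$$\mathbb E_t[\mathbb E_t(T_s\mid Z)\,\mathbb E_t(T_{s'}\mid Z)]=\mathbb E_t(T_sT_{s'})=0.$$
The derivative in $t$ of $\mathbb P_t(Z\in B)$ is $\mathbb E_t[\mathbb 1\{Z\in B\}\sum_s\mathbb E_t(T_s\mid Z)]$. The Cauchy–Schwarz inequality gives the first claim.

For the second, $I_s\le\mathbb E_tT_s^2\le CN_sH^2v_0$. Also, Cauchy–Schwarz and Jensen's inequality give
$$I_s\le N_s\sum_{W_i\in\mathcal D_s}\mathbb E_t\big[\mathbb E_t\{\sigma_t(W_i)\mid Z,W_{-i}\}^2\big],\tag{13}$$
where $W_{-i}$ denotes all other records. By Lemma 15, applied conditionally on $W_{-i}$, this is at most $CN_s^2H^2(\epsilon_s^2v_0^2+\delta_s)$. Take the smaller bound for each server and sum, using $\sum_sN_s^2\delta_s\le1$. ∎

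### C.2 Proof of part 1

We adapt the hypercube construction of Audibert and Tsybakov (2007), so that all vertices share the same active threshold.

Let $h_0=c_0h$, $n=\lceil h_0^{\beta\gamma/d-1}\rceil$ and $\rho=nh_0$. Since $\beta\gamma\le d$, we have $h_0^{\beta\gamma/d}\le\rho\le2h_0^{\beta\gamma/d}$. Choose $c_0$ so that $\rho^d\le(1-\alpha)/2$. Divide $[0,\rho]^d$ into $n^d$ cubes of side $h_0$ with lower corners $x^{(k)}$.

Fix a smooth $\chi_{-1}\ge0$, supported in $(0,1/2)^d$, with maximum $2$ and with $1$ as a regular value. Let $\chi_1$ be its translate by $(1/2,\dots,1/2)$. For $\omega\in\{\pm1\}^{n^d}$, define
$$g_\omega(x)=r+\sum_{l=1}^d(x_l-\rho)_+^{d/\gamma}-r\sum_k\chi_{\omega_k}\Big(\frac{x-x^{(k)}}{h_0}\Big).$$
Since $d/\gamma\ge\beta$, we have $g_\omega\in\mathcal H^\beta(C)$. The number $q_*=\mathrm{Leb}(g_\omega\ge0)-\alpha$ lies in $(0,1)$ and does not depend on $\omega$. Take
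$$p_0=p_1=1,\qquad\eta_1=\tfrac34+\kappa g_\omega,\qquad\eta_0=\tfrac14+\tfrac18(x_d-1+q_*).$$
Then $D(1/4)=\alpha$, so $\tau^*=1/4$.

The margin condition is immediate for group 0. For group 1 and $t\le r/2$, the set $\{|g_\omega|\le t\}$ lies in $[0,\rho]^d$ and has volume at most $C\rho^dt/r\le Ct^\gamma$. For $t>r/2$, it lies in $[0,\rho+t^{\gamma/d}]^d$, whose volume is at most $Ct^\gamma$. Thus all these laws belong to $\mathcal P$.

Flipping $\omega_k$ changes the joint density by at most $C\kappa r$ on one cube. Lemma 10, applied to the segment between the two laws, gives
$$\mathrm{TV}^2\le C\kappa^2r^2\{h^d\mathcal N(h^d)+1\}\le1/4.$$
On a subset of that cube of volume $ch^d$, we have $g_\omega\le-r/2$ under one sign and $g_\omega=r$ under the other. For every classifier, the contributions of this subset to the two values of $d_{\rm fair}$ sum to at least $crh^d$. Averaging over $\omega$ and summing over $k$, as in Assouad's lemma, gives the lower bound $cn^drh^d\ge cr^{1+\gamma}$. ∎

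### C.3 Proof of part 2

Let $w_0=(1-\alpha)/(8d)$. For $\vartheta=(\vartheta_0,\dots,\vartheta_{d-1})\in[-w_0,w_0]^d$, put
$$\ell_\vartheta(x)=x_d-\frac{1-\alpha}2-\vartheta_0-\sum_{l=1}^{d-1}\vartheta_lx_l.$$
Fix a smooth $\psi$ supported in $[-1,1]$, with $|\psi|\le1$, $\int_0^1\psi>0$, and vanishing moments of orders $0,\dots,d$. A multiple of the $(d+1)$-th derivative of a suitable bump function will do.

For $0<w\le w_0$, $0<H\le\kappa w^{\beta\vee1}$ and $|t|\le1$, define $P_{\vartheta,t}$ by
$$p_0=1,\qquad p_1=1+tH\psi(\ell_\vartheta/w),\qquad\eta_1=\tfrac34+\tfrac18\ell_\vartheta,\qquad\eta_0=\tfrac14+\tfrac18(\ell_\vartheta-\alpha).$$
On every line in direction $x_d$, the range of $\ell_\vartheta$ contains $[-\frac38(1-\alpha),\ \alpha+\frac38(1-\alpha)]$. In particular, $p_1$ integrates to one. Both regression functions take values in $[1/8,7/8]$. The margin condition holds with exponent one at every threshold, so $D$ is continuous and $P_{\vartheta,t}\in\mathcal P$.

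**Lemma 11.** For every $\vartheta$ and every classifier $f$, the losses under $P_{\vartheta,1}$ and $P_{\vartheta,-1}$ satisfy $\mathcal L_1(f)+\mathcal L_{-1}(f)\ge cHw$.

*Proof.* Drop $\vartheta$ from the notation. Index the risk and disparity by $t$, and let $R_t^*$ be the optimal fair risk. The risk $R_t(f)$ is affine in $t$, and
$$\mathrm{DD}_t(f)=\mathrm{DD}_0(f)+t\Psi(f),\qquad\Psi(f)=H\int\psi(\ell/w)f_1 .$$
At $t=0$ we have $\tau^*=1/4$. The optimal classifier $f^\circ$ accepts $\{\ell\ge0\}$ in group 1 and $\{\ell\ge\alpha\}$ in group 0. Put $\Psi_0=\Psi(f^\circ)=Hw\int_0^1\psi$.

For $t=\pm1$, move the group-0 cut of $f^\circ$ to $\alpha-t\Psi_0$. This restores disparity $\alpha$ and changes the risk by $t\Psi_0/4+\Psi_0^2/16$. Therefore
$$R_1^*+R_{-1}^*\le2R_0^*+\Psi_0^2/8.$$

Let $y=\mathrm{DD}_0(f)-\alpha$, and let $d_0$ be $d_{\rm fair}(f)$ at $t=0$. By (3), $R_0(f)-R_0^*=d_0-y/4$. Using $x_+-x/4\ge|x|/4$, we obtain
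$$\mathcal L_1(f)+\mathcal L_{-1}(f)\ge2d_0-\frac y2-\frac{\Psi_0^2}8+\sum_\pm\big(y\pm\Psi(f)\big)_+\ge2d_0+\frac{|\Psi(f)|}2-\frac{\Psi_0^2}8 .$$
Next, $d_0\ge\frac18\int|\ell|\,|f_1-f_1^\circ|$. Splitting the integral at $|\ell|=\Psi_0/(4H)$ gives
$$|\Psi(f)-\Psi_0|\le H\int|f_1-f_1^\circ|\le\frac{\Psi_0}2+\frac{32H^2}{\Psi_0}d_0\le\frac{\Psi_0}2+d_0,$$
where the last step uses $H\le\kappa w$. Since $\Psi_0\le1$, the two losses sum to at least $\Psi_0/8$. ∎

Now take $\vartheta=0$, $w=w_0$ and $H=\kappa w_0^{\beta\vee1}\Delta$. Lemma 10 with $v_0=1$ gives $\mathrm{TV}\le1/2$. Lemma 11 and Le Cam's two-point argument give the lower bound $c\Delta$.

If $\beta\gamma\le d$, the term $r^{1+\gamma}$ follows from part 1, since $\mathcal L\ge d_{\rm fair}$. Otherwise $r^{1+\gamma}\le rh^d\le\Delta$ by (1). ∎

### C.4 Proof of part 3

Put $w_*=(\bar N^{(d-1)/2}\mathcal E)^{-1/(2\beta+d+1)}$, so that the claimed bound is $cw_*^{\beta+1}$. Two cases follow from part 2.

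- If $\beta\le1$, then $w_*\le\mathcal E^{-1/(2\beta+2d)}\le h$, so $w_*^{\beta+1}\le r^{1+\gamma}$.
- If $w_*>\bar N^{-1/2}$, then $w_*^{2\beta+2}=\mathcal E^{-1}(w_*\bar N^{1/2})^{1-d}\le\Delta^2$.

Assume therefore that $\beta>1$ and $w_*\le\bar N^{-1/2}$. In the family of Section C.3, take
$$w=w_0w_*,\qquad H=\kappa w^\beta,\qquad\varrho=w_0\bar N^{-1/2}\ge w,$$
and draw $\vartheta$ uniformly from $[-\varrho,\varrho]^d$. We show that the sign of $t$ is hard to test even if $\vartheta$ is revealed after the messages have been sent.

Let $Z^s$ consist of the public randomness and the message of server $s$. Without interaction, $\mathbb E(T_s\mid Z)=\mathbb E(T_s\mid Z^s)$. Hence (13) holds with $Z^s$ in place of $Z$, and with $W_{-i}$ denoting only the other records of server $s$.

Given $W_{-i}$, the kernel from $W_i$ to $Z^s$ does not depend on $\vartheta$. Neither, therefore, do the objects $\Lambda$ and $k_o$ that Lemma 15 associates with it. Let $\mathsf L_\vartheta$ be the likelihood ratio of $W_{-i}$ under $P_{\vartheta,t}$ relative to $P_{0,0}$. Each summand in (13) is then at most
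$$C\,\mathbb E_{0,0}\Big[\sup_{\vartheta'}\mathsf L_{\vartheta'}\int\Big(\int k_o\,\dot{\mathsf p}_\vartheta\Big)^2\Lambda(do)\Big]+C\delta_sH^2 .$$
Average over $\vartheta$ and apply Lemmas 12 and 13 below. For every $t$,
$$\mathbb E_\vartheta\sum_sI_s(t)\le CH^2\big(w^{d+1}\varrho^{1-d}\mathcal E+1\big)\le C\kappa^2 .$$
Lemma 10 and Jensen's inequality give $\mathbb E_\vartheta\mathrm{TV}\le1/2$. Apply Lemma 11 and the two-point argument for each $\vartheta$, and then average. This yields the lower bound $cHw\ge cw_*^{\beta+1}$. ∎

The next lemma is the Plancherel identity for the Radon transform, used as in the Fourier method of discrepancy theory (Beck and Chen, 1987). Related geometry governs the private release of half-space counts and other linear queries (Muthukrishnan and Nikolov, 2012; Edmonds et al., 2020).

**Lemma 12.** For every bounded function $k$ of a record,
$$\mathbb E_\vartheta\Big(\int k\,\dot{\mathsf p}_\vartheta\Big)^2\le CH^2w^{d+1}\varrho^{1-d}\|k\|_\infty^2.$$

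*Proof.* Let $\psi_0=\psi$ and $\psi_1(x)=x\psi(x)$. Since $\eta_1$ is affine in $\ell_\vartheta$,
$$\int k\,\dot{\mathsf p}_\vartheta=H\{G_0(\vartheta)+G_1(\vartheta)\},\qquad G_i(\vartheta)=\int\Phi_i(x)\,\psi_i(\ell_\vartheta(x)/w)\,dx,$$
where $|\Phi_i|\le\|k\|_\infty$ and $\Phi_i$ does not depend on $\vartheta$. For $\vartheta\in[-\varrho,\varrho]^d$, only the part of the cube with $|x_d-(1-\alpha)/2|\le(d+1)\varrho$ contributes. Set $\Phi_i=0$ elsewhere, so that $\|\Phi_i\|_2^2\le C\varrho\|k\|_\infty^2$.

Extend $G_i$ to all $\vartheta=(\vartheta_0,\vartheta_-)\in\mathbb R^d$ by the same formula. Its Fourier transform in $\vartheta_0$ has modulus
$$w\,|\hat\psi_i(w\omega)|\,|\hat\Phi_i(-\omega\vartheta_-,\omega)|.$$
The vanishing moments give $|\hat\psi_i(\omega)|^2\le C|\omega|^{d-1}$. By Plancherel's theorem and the substitution $\vartheta_-\mapsto-\omega\vartheta_-$,
$$\int_{\mathbb R^d}G_i^2\le Cw^{d+1}\iint|\omega|^{d-1}|\hat\Phi_i(-\omega\vartheta_-,\omega)|^2\,d\vartheta_-\,d\omega\le Cw^{d+1}\|\Phi_i\|_2^2 .$$
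Divide by $(2\varrho)^d$. ∎

**Lemma 13.** For $n\le\bar N$ records and $|t|\le1$, we have $\mathbb E_{0,0}\sup_{\vartheta\in[-\varrho,\varrho]^d}\mathsf L_\vartheta\le C$.

*Proof.* The likelihood ratio of one record is $(1+\vartheta^\top U)(1+V_\vartheta)$. The first factor comes from the label, and $U$ is bounded, centred and free of $\vartheta$. In the second, $V_\vartheta=tH\mathbb 1\{A=1\}\psi(\ell_\vartheta(X)/w)$. This variable is centred, bounded by $H$, and $C$-Lipschitz in $\vartheta$ because $H\le w$. Summing over the records,
$$\sup_\vartheta\mathsf L_\vartheta\le\exp\Big(\varrho\Big\|\sum U\Big\|_1\Big)\exp\Big(\sup_\vartheta\sum V_\vartheta\Big).$$

The first factor has bounded second moment by Hoeffding's lemma, since $n\varrho^2\le1$. In the second factor, replace the supremum by a maximum over a net of mesh $1/\bar N$ with $K\le(C\bar N)^d$ points. This costs a constant factor. With $q=1+\log K$, Jensen's inequality and Hoeffding's lemma give
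$$\mathbb E\max_{\rm net}\exp\Big(2\sum V_\vartheta\Big)\le\big(Ke^{2q^2nH^2}\big)^{1/q}\le\exp(1+2q\bar N^{1-\beta}).$$
This is bounded because $\beta>1$. The Cauchy–Schwarz inequality completes the proof. ∎

## D Additional background

**Lemma 14.** For fixed $F$, a fixed vector $\mathbf c$, $G=\mathbf c^\top F(W)$ and $q\ge2$,
$$\big\|\mathbf c^\top\mathrm{Rel}_i(F,t)-\mathbb EG\big\|_{(q)}\le Cq\bigg[\Big\{\frac{\mathbb EG^2+tB^2\|\mathbf c\|_2^2}{\mathcal N(t)}\Big\}^{1/2}+\frac{\|G\|_\infty}{\mathcal N(t)}\bigg].$$

*Proof.* Since $n_s\ge N_s/5$ and $\sum_s\nu_s=1$,
$$\max_s\frac{\nu_s}{n_s}\le\frac5{\mathcal N(t)},\qquad\sum_s\frac{\nu_s^2}{n_s}\le\frac5{\mathcal N(t)},\qquad\sum_s\frac{\nu_s^2}{n_s^2\epsilon_s^2}\le\frac{25t}{\mathcal N(t)}.$$
Apply Bernstein's inequality to the sampling error. For the noise, a linear combination of independent standard Laplace variables has $q$-th moment norm at most $Cq$ times the $\ell_2$ norm of its coefficients. ∎

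The last lemma compares an approximately private kernel with a clipped one, in the spirit of Bun et al. (2018).

**Lemma 15.** Let $Q$ be a kernel with $Q(B\mid x)\le e^\epsilon Q(B\mid x')+\delta$ for all $B,x,x'$, where $\epsilon\le1$. There are a probability measure $\Lambda$ and functions $k_o$ with $|k_o|\le2\epsilon$, depending only on $Q$, with the following property. If $W\sim P$, $O\sim Q(\cdot\mid W)$, and $\sigma$ is bounded with $\mathbb E\sigma(W)=0$, then
$$\mathbb E\big[\mathbb E\{\sigma(W)\mid O\}^2\big]\le C\int\Big(\int k_o\,\sigma\,dP\Big)^2\Lambda(do)+C\delta\|\sigma\|_\infty^2 .$$

*Proof.* Fix $x_0$ and put $\Lambda=Q(\cdot\mid x_0)$. Let $1+k_o(x)$ be the density of the $\Lambda$-absolutely continuous part of $Q(\cdot\mid x)$, clipped to $[e^{-\epsilon},e^\epsilon]$. By the privacy inequality, the positive and negative parts of $Q(\cdot\mid x)-(1+k_\cdot(x))\Lambda$ each have mass at most $\delta$. Let $\Xi$ be the $P$-average of the total variation measures of these differences. It has mass at most $2\delta$.

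Let $\mathsf m$, $\mathsf a$ and $\mathsf b$ be the densities, relative to $\Lambda+\Xi$, of the measures
$$\Big(1+\int k_o\,dP\Big)\Lambda(do),\qquad\Big(\int k_o\sigma\,dP\Big)\Lambda(do),\qquad\Xi.$$
The density $\mathsf p$ of $O$ satisfies
$$|\mathsf p-\mathsf m|\le\mathsf b,\qquad|\mathbb E(\sigma\mid O)|\,\mathsf p\le|\mathsf a|+\|\sigma\|_\infty\mathsf b.$$
Where $\mathsf b\le\mathsf m/2$, it follows that $\mathbb E(\sigma\mid O)^2\mathsf p\le4\mathsf a^2/\mathsf m+2\|\sigma\|_\infty^2\mathsf b$. Elsewhere $\mathsf p\le3\mathsf b$, so the same quantity is at most $3\|\sigma\|_\infty^2\mathsf b$. Integrate, using $1+k_o\ge e^{-1}$. ∎
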